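# A Short Proof of the Chain Rule for Programs with Discrete Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic derivatives, introduced by Arya, Schauer, Schäfer and Rackauckas, extend automatic differentiation to programs that make discrete random choices. Their theory consists of an existence theorem and a chain rule, and nearly all of the work lies in the chain rule. In this paper we prove the existence theorem as stated, and give a short proof of the chain rule that treats the outer program as a test function for the inner one. The printed chain rule turns out to be false in full generality, as we show by example. Under its hypotheses, we find a necessary and sufficient condition for its formula to hold, and we correct one integrability assumption. The condition is automatic when the intermediate value is scalar or discrete, and when the outer program samples one of the standard distributions.

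## 1 Introduction

Automatic differentiation (AD) works because derivatives compose. For a program $X(p)$ that flips coins, the pathwise derivative is not enough: changing $p$ by $\varepsilon$ may move the output a long way with probability of order $\varepsilon$. Arya et al. [1] therefore record a triple $(\delta,w,Y)$, made of the pathwise derivative, the rate of these jumps and their destination. They prove that such a triple exists for regular programs, and give a rule for the triple of a composition $X_2\circ X_1$. Can one verify this rule without following every way in which the two programs might jump?

The proof in [1] does follow them. Its six steps use five families of jump events, show that various of these may be exchanged inside limits, and discard simultaneous jumps. We instead fix the unperturbed run $Z=[X_1(p);X_2(X_1(p))]$ and average out the outer program at the start:

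$$g(y)=\mathbb E\big[f(y;X_2(y))\mid Z\big].$$

Testing the composition against $f$ is then the same as testing $X_1$ against $g$. The resulting argument has the following features.

- **Brevity.** The main computation splits on a single event, a jump of $X_1$. It needs no estimate for simultaneous jumps and no identification of the composition's jumps with those of its parts.
- **Elementary tools.** We use dominated convergence, Fubini's theorem and the portmanteau theorem. No result of [1] is assumed.
- **Sharpness.** The computation leaves one remainder, and the formula of [1] holds exactly when that remainder vanishes. It need not vanish, so the printed chain rule cannot be proved word for word. Each change we make to it is justified by a counterexample in Appendix A.

### 1.1 Related work

The definitions and the composition formula are due to Arya et al. [1], and we know of no other proof of the chain rule in their generality. Our Proposition 2.2 and Theorem 2.3 condense their arguments. A version of $g$ also appears, with the portmanteau theorem, in Step 4 of their chain rule proof, where it handles the jumps of $X_1$. Our simplification is to let $g$ carry the whole proof. The exposition in [2] retains the case analysis of jumps. ADEV [3] and GradInf [4] prove soundness of program transformations for gradient estimation in other formalisms.

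Conditioning before differentiating is the principle of smoothed perturbation analysis [5]. Absorbing a Markov kernel into the test function is familiar from the product rule for measure-valued derivatives [6]. The normalization in Lemma B.2 is the usual uniformization of a jump process. Finally, our remainder reflects the classical gap between Gâteaux and Hadamard directional derivatives, which closes for Lipschitz maps [7]. Example A.1 adapts the textbook parabola example of that gap.

## 2 Derivatives of stochastic programs and their composition

### 2.1 Perturbing a program

A *stochastic program* is a random process $X(p)$ with values in a Euclidean space. Its index set is a closed interval or an open subset of a Euclidean space. A *test function* is a bounded real function with bounded derivative. For a real input $p$ and a random bound $B$, put

$$\mathrm dX(\varepsilon)=X(p+\varepsilon)-X(p),\qquad A_B(\varepsilon)=\{|\mathrm dX(\varepsilon)|>B|\varepsilon|\},\qquad \Delta_\varepsilon f=\frac{f(X(p+\varepsilon))-f(X(p))}{\varepsilon}.$$

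We call $A_B(\varepsilon)$ the *jump event*.

**Definition 2.1** (Stochastic derivative [1]). A random triple $(\delta,w,Y)$ is a *right stochastic derivative* of $X$ at $p$, with bound $B$, if the following hold.

- **(D1)** $\mathrm dX(\varepsilon)/\varepsilon\to\delta$ almost surely as $\varepsilon\to0$, and $B>|\delta|$ is integrable.
- **(D2)** For some integrable $M$, we have $\mathbb P(A_B(\varepsilon)\mid X(p))\le M|\varepsilon|$ for all $\varepsilon>0$.
- **(D3)** For each test function $f$, almost surely,

$$\lim_{\varepsilon\to0^+}\mathbb E\big[\Delta_\varepsilon f\,\mathbf 1_{A_B(\varepsilon)}\mid X(p)\big]=\mathbb E\big[w\,(f(Y)-f(X(p)))\mid X(p)\big].$$

A *left* stochastic derivative is defined with $\varepsilon<0$ instead.

### 2.2 Removing the jump event

The jump event is convenient for constructing a triple. For composing triples, it is better to remove it.

**Proposition 2.2** (Event-free form). *Assume (D1). A test function $f$ satisfies (D3) if and only if, almost surely,*

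$$\lim_{\varepsilon\to0^+}\mathbb E[\Delta_\varepsilon f\mid X(p)]=\mathbb E\big[f'(X(p))\delta+w\,(f(Y)-f(X(p)))\mid X(p)\big].\tag{1}$$

*If (D2) and (D3) both hold, then $\mathbb E f(X(p))$ has a finite right derivative, equal to the mean of the right side of (1).*

*Proof sketch.* Dominated convergence applies off the jump event. ∎

**Theorem 2.3** (Existence, simplified). *A sufficiently regular program on $[a,b]$ has a right stochastic derivative with $w\ge0$ at each $p<b$, and a left one with $w\le0$ at each $p>a$.*

*Proof sketch.* The expectation on the left of (D3) is a jump rate times a mean change per jump. Pass to the limit in this product. ∎

### 2.3 Composition by averaging

Let $X_1$ and $X_2$ be independent. Suppose $X_1$ has the triple $(\delta_1,w_1,Y_1)$ at $p$, and $X_2$ has the triple $(\delta_2,w_2,Y_2)$ at $X_1(p)$ in the direction $u=\delta_1/|\delta_1|$. The triple proposed in [1] for the stacked program $[X_1;X_2\circ X_1]$ is

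$$\delta=[\delta_1;|\delta_1|\delta_2],\qquad w=w_1+|\delta_1|w_2,\qquad Y=\begin{cases}[Y_1;X_2(Y_1)]&\text{with probability }w_1/w,\\ [X_1(p);Y_2]&\text{with probability }|\delta_1|w_2/w.\end{cases}\tag{2}$$

The value of $Y$ is irrelevant when $w=0$.

**Theorem 2.4** (Chain rule, simplified). *Under regularity and integrability assumptions, (2) is a stochastic derivative of the stacked program if and only if replacing $X_1(p+\varepsilon)$ by $X_1(p)+\varepsilon\delta_1$, where $X_1$ does not jump, changes conditional expectations of test functions by $o(\varepsilon)$. This condition holds if $X_1$ is real-valued, if $\delta_1=0$, or if $X_2$ is locally Lipschitz in conditional mean.*

*Proof sketch.* Test $X_1$ against the averaged function $g$. The jumps of $X_1$ contribute $w_1(g(Y_1)-g(X_1(p)))$, which is the first case of (2). Its smooth motion contributes the derivative of $g$ along $\delta_1$, which gives $\delta$ and the second case. ∎

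Appendix B contains the full statements and proofs.

## 3 Applying the chain rule

Theorem 2.4 has two conditions that are absent from [1]. Both are easy to check for the usual building blocks.

### 3.1 The linearization condition

Scalar intermediate values need no check. Neither do integer arrays, for which $\delta_1=0$.

For a general vector input, let $X_2(y)$ be a Bernoulli, binomial (with fixed $n$), geometric or Poisson sample drawn by inversion, with locally Lipschitz mean $m(y)$. The sample is monotone in its mean, so

$$\mathbb E|X_2(y)-X_2(y')|=|m(y)-m(y')|.$$

Conditioning on an output of probability $\pi>0$ costs at most a factor $1/\pi$. Hence $X_2$ is locally Lipschitz in conditional mean. The same holds for any program whose paths have an integrable Lipschitz constant, such as a normal sample as a function of its mean and standard deviation.

### 3.2 The integrability condition

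Let $B_1$ be the bound for $X_1$, and let $W$ bound the jump rate of $X_2$. We ask that $B_1W$ be integrable, whereas [1] asks this of $W$ and $|\delta_1|W$. Their assumption implies ours whenever $B_1\le c(1+|\delta_1|)$ for a constant $c$. This covers the bounds $1$ and $1+|\delta_1|$ that they choose for elementary programs.

## 4 Limitations and outlook

We have proved the existence theorem unchanged and the chain rule in a corrected form. The linearization condition is necessary and sufficient. Integrability of $B_1W$ is only sufficient, although it cannot be dropped, and in a long composition it must be checked at each stage.

Like Definition 2.1, our results concern bounded test functions. Unbounded ones need further assumptions. For example, with $U$ uniform on $(0,1)$, the program $X(\varepsilon)=\varepsilon^{-1}\mathbf 1\{U<\varepsilon^2\}$, $X(0)=0$, has the triple $(0,0,0)$ at $0$ but has mean $\varepsilon$. It would be useful to have moment conditions that exclude this behavior and are preserved by composition.

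## References

[1] G. Arya, M. Schauer, F. Schäfer and C. Rackauckas. Automatic differentiation of programs with discrete randomness. *NeurIPS* 35, 2022. arXiv:2210.08572.

[2] A. Quera-Bofarull et al. Automatic differentiation of agent-based models. arXiv:2509.03303, 2025.

[3] A. K. Lew, M. Huot, S. Staton and V. K. Mansinghka. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *Proc. ACM Program. Lang.* 7 (POPL), 2023.

[4] G. Arya, M. Huot, M. Schauer, A. K. Lew and F. A. Saad. GradInf: Gradient estimation as probabilistic inference. *Proc. ACM Program. Lang.* 10 (PLDI), 2026. arXiv:2607.07840.

[5] W.-B. Gong and Y.-C. Ho. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Trans. Automat. Control* 32, 1987.

[6] B. Heidergott and F. J. Vázquez-Abad. Measure-valued differentiation for Markov chains. *J. Optim. Theory Appl.* 136, 2008.

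[7] A. Shapiro. On concepts of directional differentiability. *J. Optim. Theory Appl.* 66, 1990.

[8] O. Kallenberg. *Foundations of Modern Probability*, second edition. Springer, 2002.

---

The appendices contain:

- counterexamples to the printed chain rule (Appendix A),
- the full statements and proofs, which do not depend on those examples (Appendix B).

## A Examples where the printed rule fails

We refer to hypotheses (H1)–(H4) of Section B.4. Throughout, $U$ is uniform on $(0,1)$, and $f$ is the sine of the last coordinate. In the first three examples, $X_1$ is indexed by $[0,1]$ and $p=0$.

**Example A.1** (A curved input). Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$X_1(\varepsilon)=(\varepsilon,\varepsilon^2),\qquad X_2(v)=\varphi\big(q(v)/U\big),\qquad q(a,b)=\frac{2a^3b}{a^4+b^2},\quad q(0,0)=0.$$

Since $|q(v)|\le|v|$, the program $X_2$ vanishes on $\{|v|\le U\}$, and so its paths are smooth everywhere. It also vanishes along the direction $\delta_1=(1,0)$. Thus (H1)–(H4) hold with $w_1=w_2=\delta_2=0$, $B_1=2$ and $B_2=W=1$.

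Formula (2) predicts that the limit in (1) is $0$. But $q(\varepsilon,\varepsilon^2)=\varepsilon$, so $X_2(X_1(\varepsilon))=1$ when $U\le\varepsilon/2$. Hence $\mathbb E\Delta_\varepsilon f\ge\frac12\sin1$. The failing point in [1] is Step 5, which replaces the curve by its tangent on a jump event.

**Example A.2** (Insufficient integrability). Let $N$ be independent of $U$, with $\mathbb P(N=n)=2\cdot3^{-n}$ for $n\ge1$. Define

$$X_1(\varepsilon)=N+4^{-N}\mathbf 1\{\varepsilon\ge8^{-N}\},\qquad X_2(y)=\mathbf 1\{U<2^{\lfloor y\rfloor}\operatorname{dist}(y,\mathbb Z)\}.$$

Then (H1)–(H4) hold with $\delta_1=w_1=0$, $u=1$, $(\delta_2,w_2,Y_2)=(0,2^N,1)$, $B_2=1$ and $B_1=W=2^N$. The product $B_1W$ is not integrable.

At $\varepsilon=8^{-n}$, the composition equals $1$ with probability at least $2\cdot3^{-n}2^{-n}$. Hence $\mathbb E\Delta_\varepsilon f\ge2(4/3)^n\sin1\to\infty$. By Proposition 2.2, the stacked program has no right stochastic derivative at all. The failing point in [1] is Step 2, which uses the radius $|\delta_1|\varepsilon$ where $B_1\varepsilon$ is needed.

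**Example A.3** (Landing on a discontinuity). Let $X_1(\varepsilon)=(1+\varepsilon)\mathbf 1\{U<\varepsilon\}$ and $X_2(y)=\mathbf 1\{y>1\}$. All hypotheses hold except continuity at $Y_1$, with $(\delta_1,w_1,Y_1)=(0,1,1)$, $B_1=B_2=1$ and $W=0$. Formula (2) gives $Y=[1;0]$, whereas the jumps converge to $[1;1]$. Differentiability of $X_2$ at $X_1(p)$ alone is therefore not enough.

**Example A.4** (Left derivatives). The statement in [1] uses a right derivative of $X_2$ for both sides. Take $X_1(p)=p\in(0,1)$ and $X_2(y)=\mathbf 1\{U<y\}$. Given $X_2(p)=0$, the right derivative has a jump to $1$ with positive weight, but decreasing $p$ never causes a jump. The left rule must use a left derivative of $X_2$.

## B Proofs

### B.1 Preliminaries

Sample spaces are standard Borel, and programs and their triples are jointly measurable. We compute conditional expectations from fixed regular conditional distributions, which gives meaning to limits over real $\varepsilon$. Events defined by quantifying over inputs are analytic or coanalytic, and so are measurable after completion. In (D2) we take the least possible $M$, which is a function of $X(p)$.

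We use the following standard form of the portmanteau theorem [8, Chapters 4–5].

> Let $\nu_n,\nu$ be probability measures on $\mathbb R^d$ carried by a Borel set $S$. Suppose $\nu_n(h)\to\nu(h)$ for every compactly supported continuous $h$. Then $\nu_n(g)\to\nu(g)$ for every bounded Borel $g:S\to\mathbb R$ that is continuous at $\nu$-almost every point of $S$.

We treat right derivatives only. Left derivatives follow by reflection, because $(\delta,w,Y)$ is a left derivative of $X$ at $p$ exactly when $(-\delta,-w,Y)$ is a right derivative of $t\mapsto X(p-t)$ at $0$. In particular, (2) is unchanged when both given triples are left derivatives with nonpositive weights.

### B.2 The event-free form

*Proof of Proposition 2.2.* Since $B>|\delta|$, almost surely $A_B(\varepsilon)$ fails for all small $\varepsilon$. Thus $\Delta_\varepsilon f\,\mathbf 1_{A_B(\varepsilon)^c}$ tends to $f'(X(p))\delta$, and it is bounded by $\|f'\|_\infty B$. Its conditional mean therefore tends to $\mathbb E[f'(X(p))\delta\mid X(p)]$. Adding this limit to (D3) gives (1), and subtracting it from (1) gives (D3).

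Under (D2), we also have $|\mathbb E[\Delta_\varepsilon f\mid X(p)]|\le\|f'\|_\infty\mathbb E[B\mid X(p)]+2\|f\|_\infty M$. The last claim follows from (1) by dominated convergence. ∎

### B.3 Existence of stochastic derivatives

The regularity assumption is that of [1].

**Assumption B.1.** Conditions (D1) and (D2) hold. The probability $r(\varepsilon)=\mathbb P(A_B(\varepsilon)\mid X(p))$ satisfies $r(\varepsilon)/\varepsilon\to w$ almost surely. There is a random variable $Y$ such that, for each bounded continuous $f$, almost surely,

$$\mathbb E[w f(X(p+\varepsilon))\mid X(p),A_B(\varepsilon)]\to\mathbb E[wf(Y)\mid X(p)].$$

Limits are taken from the side under consideration.

**Theorem 2.3** (Existence). *Let $X$ be indexed by $[a,b]$. If Assumption B.1 holds from the right at $p\in[a,b)$, then $(\delta,w,Y)$ is a right stochastic derivative and $w\ge0$. If it holds from the left at $p\in(a,b]$, then $(\delta,w,Y)$ is a left stochastic derivative and $w\le0$.*

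*Proof.* The sign of $w$ follows from $r(\varepsilon)\ge0$. Let $m_\varepsilon=\mathbb E[f(X(p+\varepsilon))-f(X(p))\mid X(p),A_B(\varepsilon)]$, with $m_\varepsilon=0$ where $r(\varepsilon)=0$. Since $|m_\varepsilon|\le2\|f\|_\infty$,

$$\mathbb E[\Delta_\varepsilon f\,\mathbf 1_{A_B(\varepsilon)}\mid X(p)]=\frac{r(\varepsilon)}{\varepsilon}\,m_\varepsilon=w\,m_\varepsilon+o(1).$$

As $w$ is a function of $X(p)$, the assumption says that $w\,m_\varepsilon$ tends to the right side of (D3). ∎

### B.4 The chain rule

We first show that (D3) extends to functions that are not smooth.

**Lemma B.2** (Rough test functions). *Let $(\delta,w,Y)$ be a right stochastic derivative of $X$ with $w\ge0$. Suppose that $X$ takes values in a Borel set $S$, as does $Y$ where $w>0$. For almost every $x$, the following hold conditionally on $X(p)=x$.*

1. *$\mathbb E_x[w\mathbf 1\{Y\ne x\}]\le M$.*
2. *The identity in (D3) holds for every bounded Borel $g:S\to\mathbb R$ that is continuous at $x$ and, almost surely on $\{w>0\}$, at $Y$.*

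*Proof.* Choose a countable family $\mathcal H$ of smooth compactly supported functions, uniformly dense among the continuous compactly supported ones. For each ball with rational center and radius, include a $[0,1]$-valued function supported in that ball and equal to $1$ on the concentric ball of half the radius. Fix $x$ at which (D2) holds and (D3) holds for every $h\in\mathcal H$.

If $h\in\mathcal H$ has $0\le h\le1=h(x)$, then (D2) and (D3) give $\mathbb E_x[w(1-h(Y))]\le M$. Shrinking the support of $h$ to $x$ proves the first claim, by Fatou's lemma.

Now put

$$\nu_\varepsilon(h)=h(x)+\frac{\mathbb E_x[\Delta_\varepsilon h\,\mathbf 1_{A_B(\varepsilon)}]}{M+1},\qquad \nu(h)=h(x)+\frac{\mathbb E_x[w(h(Y)-h(x))]}{M+1}.$$

These are probability measures on $S$: each is a positive measure of mass at most $M/(M+1)$, with the remaining mass placed at $x$. By (D3), $\nu_\varepsilon(h)\to\nu(h)$ on $\mathcal H$, and hence on its uniform closure. The portmanteau theorem gives $\nu_\varepsilon(g)\to\nu(g)$, which is the second claim. ∎

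We now set up the chain rule. The program $X_1$, its triple and its bound are functions of a sample $\omega_1$. The program $X_2$ is a function of an independent sample $\omega_2$. Its index set $S$ contains the values of $X_1$, and those of $Y_1$ where $w_1>0$. Write

$$x=X_1(p),\qquad x_\varepsilon=X_1(p+\varepsilon),\qquad \Phi(y)=[y;X_2(y)],\qquad Z=\Phi(x)=[x;z].$$

For $y\notin S$, set $\Phi(y)=Z$. The direction $u=\delta_1/|\delta_1|$ is chosen arbitrarily when $\delta_1=0$. The hypotheses are as follows.

- **(H1)** $X_1$ has a right stochastic derivative $(\delta_1,w_1,Y_1)$ at $p$, with $w_1\ge0$. Its bound is $B_1$, its jump event is $A_1(\varepsilon)$, and its variable in (D2) is $M_1$.
- **(H2)** For almost every $\omega_1$, the program $t\mapsto X_2(x+tu)$ has a right stochastic derivative $(\delta_2,w_2,Y_2)$ at $0$, with $w_2\ge0$ and bound $B_2=B_2(x,\omega_2)$.
- **(H3)** For all $r>0$, the event
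$$\tilde A(r)=\{|X_2(y)-z|>B_2|y-x|\text{ for some }y\in S\text{ with }|y-x|\le r\}$$
satisfies $\mathbb P(\tilde A(r)\mid Z)\le Wr$. The variables $W$, $|\delta_1|W$ and $B_1B_2$ are integrable.
- **(H4)** Almost surely, $X_2$ is differentiable at $x$ and, if $w_1>0$, continuous at $Y_1$.

These are the hypotheses of [1]. We have made explicit the signs of the weights, which (2) uses to form probabilities. In place of (H4), that paper assumes that $X_2$ is almost surely differentiable. If this is meant at each fixed input, it implies (H4) by independence. If it is meant only at $x$, Example A.3 shows that the continuity must be added. We take the least possible $W$, which is a function of $Z$.

**Theorem 2.4** (Chain rule). *Assume (H1)–(H4). Give the stacked program $[X_1;X_2\circ X_1]$ the triple (2) and the bound $B=B_1+B_1B_2$.*

**(a)** *It satisfies (D1), and $\mathbb P(A_B(\varepsilon)\mid Z)\le\big(M_1+\mathbb E[B_1W\mid Z]\big)\varepsilon$.*

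**(b)** *It satisfies (D3) if and only if, for each test function $f$, almost surely,*

$$\mathbb E\Big[\big(f(\Phi(x_\varepsilon))-f(\Phi(x+\varepsilon\delta_1))\big)\mathbf 1_{A_1(\varepsilon)^c}\;\Big|\;Z\Big]=o(\varepsilon).\tag{T}$$

**(c)** *Condition (T) holds if $\delta_1=0$, or if $X_1$ is real-valued. It also holds if, for almost every $Z$, there is $L<\infty$ such that*

$$\mathbb E\big[\min(1,|X_2(y)-X_2(y')|)\mid Z\big]\le L|y-y'|\quad\text{for all }y,y'\in S\text{ near }x.\tag{L}$$

*In particular, if $B_1W$ is integrable, then (2) is a right stochastic derivative with bound $B$ exactly when (T) holds.*

*Proof.* Fix a test function $f$, and then condition on a value of $Z$ outside a null set. Since $x$ is a function of $\omega_1$, and $z$ is a function of $(x,\omega_2)$, the two samples remain independent. The first has its law given $X_1(p)=x$, and the second its law given $X_2(x)=z$. Write $\mathbb E_1$ and $\mathbb E_2$ for the corresponding expectations. The numbers $M_1$, $W$, $\mathbb E_1B_1$ and $\mathbb E_2B_2$ are finite.

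<u>Step 1: The bounds in (a).</u>

The ordinary chain rule gives the pathwise derivative $[\delta_1;X_2'(x)\delta_1]=\delta$, and $|\delta|\le|\delta_1|(1+|\delta_2|)<B$. The bound $B$ is integrable by (H1) and (H3).

Outside $A_1(\varepsilon)\cup\tilde A(B_1\varepsilon)$, the two components move by at most $B_1\varepsilon$ and $B_1B_2\varepsilon$. So this union contains $A_B(\varepsilon)$. By independence, its conditional probability is at most $(M_1+W\,\mathbb E_1B_1)\varepsilon$.

<u>Step 2: Averaging out $X_2$.</u>

Let $g(y)=\mathbb E_2f(\Phi(y))$. By (H4) and bounded convergence, $g$ is continuous at $Y_1$ almost surely on $\{w_1>0\}$. Splitting the expectation on $\tilde A(|y-x|)$ gives

$$|g(y)-g(x)|\le C|y-x|,\qquad C=\|f'\|_\infty(1+\mathbb E_2B_2)+2\|f\|_\infty W.\tag{3}$$

To differentiate $g$ along $u$, fix $\omega_1$, put $z_t=X_2(x+tu)$, and write

$$\frac{g(x+tu)-g(x)}t=\mathbb E_2\frac{f(x+tu;z_t)-f(x;z_t)}t+\mathbb E_2\frac{f(x;z_t)-f(x;z)}t.$$

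The first integrand is bounded by $\|f'\|_\infty$, and it tends to $f'(Z)[u;0]$ because $z_t=z+t\delta_2+o(t)$. The limit of the second term is given by (H2) and Proposition 2.2, for the test function $f(x;\cdot)$. Taking $t=\varepsilon|\delta_1|$, we obtain for almost every $\omega_1$

$$\frac{g(x+\varepsilon\delta_1)-g(x)}\varepsilon\to D:=\mathbb E_2\big[f'(Z)\delta+|\delta_1|w_2\,(f(x;Y_2)-f(Z))\big].\tag{4}$$

When $\delta_1=0$, both sides of (4) are zero.

<u>Step 3: Testing $X_1$ against $g$.</u>

By independence, the stacked program has $\mathbb E[\Delta_\varepsilon f\mid Z]=\mathbb E_1[g(x_\varepsilon)-g(x)]/\varepsilon$. Abbreviating $A=A_1(\varepsilon)$, this equals

$$\mathbb E_1\Big[\frac{g(x_\varepsilon)-g(x)}\varepsilon\mathbf 1_{A}\Big]+\mathbb E_1\Big[\frac{g(x+\varepsilon\delta_1)-g(x)}\varepsilon\mathbf 1_{A^c}\Big]+\mathbb E_1\Big[\frac{g(x_\varepsilon)-g(x+\varepsilon\delta_1)}\varepsilon\mathbf 1_{A^c}\Big].\tag{5}$$

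The first term tends to $\mathbb E_1[w_1(g(Y_1)-g(x))]$ by Lemma B.2, whose null set does not depend on $g$. The second tends to $\mathbb E_1D$ by (4), since $\mathbf 1_{A^c}\to1$ and (3) bounds its integrand by $CB_1$. By the definition of $w$ and $Y$, these two limits add up to

$$\mathbb E\big[f'(Z)\delta+w\,(f(Y)-f(Z))\mid Z\big].$$

Here Fubini's theorem applies because Lemma B.2 gives $\mathbb E_1[w_1\mathbf 1\{Y_1\ne x\}]\le M_1$ and $\mathbb E_2[w_2\mathbf 1\{Y_2\ne z\}]\le W$. For the latter, note that the jump event in (H2) lies in $\tilde A(t)$.

By Proposition 2.2, (D3) therefore holds for $f$ exactly when the third term of (5) tends to zero. This is (T), which proves (b).

<u>Step 4: The cases in (c).</u>

By (3), the third integrand in (5) is bounded by $2CB_1$. So it suffices to show that $g(x_\varepsilon)-g(x+\varepsilon\delta_1)=o(\varepsilon)$ almost surely. Recall that $x_\varepsilon=x+\varepsilon\delta_1+o(\varepsilon)$.

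- Where $\delta_1=0$, the claim follows from (3).
- If $X_1$ is real-valued and $\delta_1\neq0$, then $x_\varepsilon=x+\varepsilon'\delta_1$ with $\varepsilon'/\varepsilon\to1$, and the claim follows from (4).
- Under (L), the function $g$ is Lipschitz on $S$ near $x$, because $f$ is bounded and Lipschitz. Both points lie in this neighborhood for small $\varepsilon$, and their distance is $o(\varepsilon)$. ∎
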